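# The Price of a Bit: Tight Bounds for Bit-Blasting Quantized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bit-exact verifiers for quantized neural networks often translate the network into a Boolean circuit and call a SAT solver. Their running time has been observed to double with each bit of precision, and existing improvements to the encoding remove activation branches, multipliers and unused bits. We ask what a bit costs when these improvements succeed completely. We answer this question for resolution, the proof system behind clause-learning solvers. For networks of size $n$ and bit-width $k\le 2^n$, the worst-case proof size is $2^{\Theta(nk)}$, even if all weights are $0$ or $1$ and no activation ever clips. Integer programming solves the same instances in time $n^{O(n)}\mathrm{poly}(k)$. For bounded weights, we trace the cost to neurons of one layer that round at different positions. With a fixed number $d\ge1$ of distinct relative bit-shifts, the exponent is $\Theta(n\,k^{d/(d+1)})$. Our upper bound also covers bit-wise specifications, for which its dependence on $k$ is optimal among all algorithms under the Exponential Time Hypothesis.

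## Introduction

Neural networks are often deployed in quantized form, with real arithmetic replaced by fixed-point arithmetic. Since quantization can change which properties a network satisfies, a sound verifier has to model rounding. A direct approach is *bit-blasting*, in which every number becomes a vector of Boolean variables, every operation becomes a circuit, and the result is passed to a SAT solver (Giacobbe, Henzinger, and Lechner 2020).

This approach is sensitive to precision. Summarizing the experiments of Giacobbe et al., Henzinger, Lechner, and Žikelić (2021) report a factor of about two in running time per bit. They propose three simplifications of the encoding: dead branch removal, minimum bit allocation, and redundant multiplication elimination. Their ablation study attributes most of the resulting speedup to the first one.

Suppose that all three techniques succeed completely, so that no branch and no multiplier is left. The network then only adds and rounds. *Does the cost of bit-blasting still grow exponentially with the bit-width, and what determines its growth?*

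NP-hardness does not answer this question, because for linear specifications the complexity of the problem is polynomial in the bit-width at every fixed network size. Any exponential dependence is a property of the method. We therefore study the size of the shortest resolution proof, which bounds the running time of a clause-learning solver from below regardless of its heuristics.

In this paper, we determine the worst-case proof size up to a constant factor in the exponent in the regimes of Table 1. Here $n$ is the size of the instance, $k$ is the bit-width, and $d$ counts the distinct amounts by which a neuron's bit-shift exceeds the smallest one in its layer.

| Networks | Lower bound | Upper bound |
|---|---|---|
| 8-bit weights, one bit-shift per layer | $2^{\Omega(n)}$ | $k\,2^{O(n)}$ |
| 8-bit weights, fixed $d\ge1$ | $2^{\Omega(nk^{d/(d+1)})}$ | $2^{O(nk^{d/(d+1)})}$ |
| Any shifts, $n\ge\log_2k$ | $2^{\Omega(nk)}$, weights in $\{0,1\}$ | $2^{O(nk)}$, any weights |

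*Table 1: Worst-case resolution proof size. All bounds are unconditional.*

The lower bounds hold after all three simplifications, and the upper bounds hold without them. We also show that bit-blasting has the best possible exponent in $k$ when specifications contain bit-wise operations. Its weakness is that it pays the same price for linear specifications.

We begin by defining the encodings and reviewing related work. We then present the general lower bound, followed by the classification in terms of $d$. Complete proofs are in the appendix.

## Background and Related Work

### Verification of quantized neural networks

We use the semantics of Henzinger, Lechner, and Žikelić (2021). A $k$-bit network has integer inputs in $[0,2^k)$ and is arranged in layers. Each neuron maps the values $x_j$ of the preceding layer to
$$
y_i=\max\{0,\min\{2^{N_i}-1,\ x_i''\}\},\qquad x_i''=\Big\lfloor 2^{-k_i}\Big(\sum_j w_{ij}x_j+b_i\Big)\Big\rfloor .
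$$
Weights and biases are integers of absolute value below $2^k$. The bit-shift $k_i$ and the cut-off $N_i$ lie in $\{0,\dots,k\}$. We assume fan-in at most $4^k$, so that all intermediate values have $O(k)$ bits.

An *instance* consists of a network, a precondition and a postcondition. The precondition gives an interval for each input. The postcondition is a Boolean combination of comparisons ($\le$, $=$) between words built from outputs and $k$-bit constants by bit-wise logical operations. It is *linear* if no bit-wise operation occurs. The instance is *safe* if every input that meets the precondition yields an output that meets the postcondition. Its *size* $n$ is the total number of inputs, neurons, nonzero weights and operations in the postcondition.

The *relative shift* of a neuron is its bit-shift minus the smallest bit-shift in its layer. The *shift count* $d$ is the number of distinct nonzero relative shifts in the network. Thus $d=0$ when each layer uses a single scale.

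Instances with linear postconditions can be solved by integer programming (see, e.g., Mistry, Saha, and Biswas 2022). Enumerate the $2^{O(n)}$ outcomes of all activations and comparisons, and express each rounding by two inequalities. Every resulting program has $O(n)$ variables, so the algorithm of Kannan (1987) gives total time $n^{O(n)}\mathrm{poly}(k)$.

### Bit-blasting and resolution

We translate an instance into a circuit with gates of fan-in at most three. Words have $O(k)$ bits in two's complement and are wide enough to exclude overflow under the precondition. The circuit is made of the following *blocks*.

- Sums use ripple-carry adders, in any order and bracketing.
- A product $wx$ is a sum of shifted copies of $x$, one for each nonzero bit of $|w|$, and is negated if $w<0$. Shifts and changes of width are wiring.
- A comparison is a chain whose $j$-th link holds the result of the comparison on the lowest $j$ bits. The last link accounts for signs.
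- An activation tests $0\le x_i''$ and $x_i''\le2^{N_i}-1$ and selects its output by multiplexers. Every neuron has its own output gates.
- A bit-wise operation has one gate per column.

We call sign bits, results of comparisons, and Boolean combinations of these results *flags*. Each adder, negation, comparison or multiplexer has $O(1)$ gates per column. These gates read only operand bits and gates of the same column, the carry or link of the preceding column, and flags.

We allow any subset of the three simplifications. The first deletes activation branches that interval analysis shows to be unreachable. The second shortens words according to the same intervals. The third obtains a product from an earlier product of the same neuron by copying, negating or shifting it.

A *bit-blasted formula* has a variable for every input bit and gate, and clauses of at most four literals that define the gates. Unit clauses assert the precondition and the negated postcondition. The formula is unsatisfiable exactly when the instance is safe. All our bounds hold for every choice left open above.

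A *resolution refutation* derives the empty clause by repeatedly inferring $K\lor K'$ from $K\lor x$ and $K'\lor\neg x$. Its size is its number of clauses. A run of a clause-learning solver on an unsatisfiable formula yields a refutation of size polynomial in the length of the run (Beame, Kautz, and Sabharwal 2004). Every safe instance has a refutation of size $2^{O(nk)}$, obtained by branching on the at most $nk$ input bits and then evaluating the gates in order.

### Known lower bounds

Henzinger, Lechner, and Žikelić (2021) prove PSPACE-hardness for bit-wise specifications when $k$ is written in binary. Alsmann, Lange, and Sälzer (2026) classify several variants of the problem and obtain upper bounds from automata that read all words bit by bit. For bit-vector logics, Kovásznai, Fröhlich, and Biere (2016) show that allowing arbitrary constant shifts instead of shifts by one raises the complexity from PSPACE to NEXPTIME. These results concern decision problems and give no lower bounds on proof size.

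The closest work on proof size concerns multipliers. Beame and Liew (2019) construct short resolution proofs of degree-two ring identities, and Liew (2026) proves an exponential lower bound for associativity. That lower bound involves products of variables, whereas formulas built from additions and comparisons are usually regarded as well suited to bit-blasting. Chew et al. (2024) show that two differently ordered encodings of a parity constraint can be hard for resolution, with hardness growing in the number of summands. We are not aware of earlier bounds that determine the dependence on the bit-width for a given number of additions and shifts.

Our proofs use several established tools. The underlying contradiction is a Tseitin formula modulo 3 (Urquhart 1987; Buss et al. 2001). We analyze it by random restrictions and a clause of intermediate complexity (Beame and Pitassi 1996; Ben-Sasson and Wigderson 2001). Duplicating vertices is a variant of a substitution trick of Alekhnovich and Razborov (see Ben-Sasson 2009), and tight bounds on planar grids go back to Dantchev and Riis (2001). Our graph estimates adapt arguments on abelian Cayley graphs and lifts (Alon and Roichman 1994; Friedman, Murty, and Tillich 2006; Agarwal et al. 2019).

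## Hardness of Bit-Blasting Without Branches and Multipliers

The usual way to embed a Boolean formula into a network spends a neuron on each variable, and so cannot give an exponent above $O(n)$. To reach $nk$, a typical neuron has to carry $\Omega(k)$ variables. Neither the network nor a linear specification can afford to address these separately, so one arithmetic operation has to impose many constraints at once.

**Theorem 1 (Cost of bit-blasting).** *There are constants $c,C>0$ such that, for all $k\ge23$ and $n\ge C$, some safe $k$-bit instance of size at most $n$ requires resolution refutations of size at least*
$$2^{\,c\,n\,k^{1-C/n}}.$$
*The network has one hidden layer and weights in $\{0,1\}$, and interval analysis shows that no activation clips. The postcondition states that the output differs from one fixed vector. In particular, if also $n\ge\log_2k$, then the worst-case refutation size is $2^{\Theta(nk)}$.*

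*Proof sketch.* We read each word as $m=\Theta(k)$ digits in base 64. Output digits represent the vertices of a graph, and input digits represent flows on its edges. An input that reaches one output directly and another through a bit-shift represents up to $m$ edges. Equality with the target vector expresses flow conservation modulo 3, with one unit of flow missing.

The instance is safe on all inputs because $64\equiv1\pmod3$. On inputs that encode flows, no carry passes between digits, so each wire depends on the edges at a single vertex. A refutation must then have size exponential in the smallest balanced cut of the graph. Suitable bit-shifts make this cut of order $nk^{1-O(1/n)}$. ∎

For every $\varepsilon>0$, Theorem 1 gives instances of *constant* size that require proofs of size $2^{\Omega(k^{1-\varepsilon})}$, although integer programming verifies them in polynomial time. Once $n\ge\log_2k$, resolution saves at most a constant factor in the exponent over trying all inputs.

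The appendix proves the same bound for two variants. In the first, all bit-shifts are zero and the nonzero weights are powers of two. Hence a single scale per layer does not help if weights may have $k$ bits. In the second, the network has $O(\log n)$ further layers and the specification is $l_\infty$-robustness of a two-class classifier.

## The Exact Cost of Relative Bit-Shifts

The networks of Theorem 1 use many different bit-shifts. In this section, we show that for bounded weights this is necessary, and we determine the contribution of each additional shift.

### Matching bounds

When $d=0$, one can process all words together from the lowest column to the highest, as the automata mentioned above do. A large relative shift defeats this order because it connects distant columns. However, the columns can be rearranged so that all $d$ shifts become short simultaneously.

**Theorem 2 (Exponent for $d$ relative shifts).** *Consider instances with weights in $[-127,127]$.*

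*(a) Every instance of size $n$ and shift count $d$ can be decided in time $\mathrm{poly}(k)\,2^{O(nk^{d/(d+1)})}$. If it is safe, it has a resolution refutation of size $k\,2^{O(nk^{d/(d+1)})}$. The constants do not depend on $d$.*

*(b) For every fixed $d\ge0$ and all $n\ge n_0(d)$, $k\ge k_0(d)$, some safe instance of size at most $n$ and shift count $d$ requires refutations of size $2^{\Omega(nk^{d/(d+1)})}$. Its postcondition is linear, and interval analysis shows that no activation clips.*

*Proof sketch.* For (a), take a prime $P$ close to $k$. Minkowski's theorem gives a multiplier $\theta$ that maps $1$ and all relative shifts to residues of absolute value at most $P^{d/(d+1)}$. We eliminate variables according to the residue of $\theta$ times their column. For (b), the $d$ shifts and a multiplication by 64 arrange the digits of a word in a grid of dimension $d+1$, whose balanced cuts have the required size. ∎

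A single relative shift thus takes networks of constant size from proofs of size $O(k)$ to proofs of size $2^{\Theta(\sqrt k)}$. On the other hand, $d\le n$ always holds. For bounded weights and fixed $n$, the shortest proof therefore has size $2^{o(k)}$, and it cannot keep doubling with every bit.

### Optimality for bit-wise specifications

Theorem 2(a) also applies to bit-wise postconditions. For these, no method has a better exponent in $k$, assuming the Exponential Time Hypothesis (ETH).

**Theorem 3 (Optimality).** *Assume ETH. For every $d\ge1$ there is a constant $n$ such that instances of size at most $n$, with shift count $d$ and weights in $\{0,1,2\}$, cannot be decided in time $2^{o(k^{d/(d+1)})}$.*

*Proof sketch.* We place the literal occurrences of a 3-CNF formula on a $d$-dimensional grid. A word stores the history of a procedure that permutes the grid by swapping neighbors, with time as one more dimension. The network supplies shifted copies of this word, and constant masks check all swaps. This follows the pattern of ETH lower bounds for grid problems (Marx and Sidiropoulos 2014). ∎

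## Conclusion

Removing every branch, multiplier and unused bit leaves the order of the worst-case exponent of bit-blasting unchanged. For bounded weights, its dependence on precision is governed by the number of distinct relative bit-shifts. This gives theoretical support to the suggestion of Henzinger, Lechner, and Žikelić (2021) that further progress should involve the solver as well as the encoding.

Our bounds are asymptotic and concern the worst case, so they do not predict running times on trained 6-bit or 8-bit networks. They do not cover word-level algebraic rewriting or solver techniques that go beyond resolution. One case remains open. For constant $n$ and arbitrary $k$-bit weights, we only know that the exponent lies between $\Omega(k^{1-C/n})$ and $O(k)$.

# Appendix

## Proof of Theorem 1

We first prove a lower bound for formulas whose variables are local functions of a flow. We then show that certain networks have such formulas, and finally choose the graph. Graphs may have parallel edges but no loops. Edge directions matter only for flows.

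*Flows.* Let $H$ be a connected graph of maximum degree at most 7 on a set $V$ of at least 15 vertices. Let $h(H)$ be the least number of edges between $U$ and $V\setminus U$ over all $U$ with $|V|/3\le|U|\le2|V|/3$. The *doubled graph* $\hat H$ has two copies of each vertex. Each edge from $u$ to $v$ is replaced by four edges, one from each copy of $u$ to each copy of $v$.

A *flow* assigns a value in $\{0,1,2\}$ to each edge of $\hat H$. For a vertex $v$ of $\hat H$, let $S(v)$ be its total inflow plus twice its total outflow. Let $\chi$ equal 1 at one vertex of $\hat H$ and 0 elsewhere. The *constraint* of $v$ is
$$S(v)\equiv\chi(v)\pmod3 .$$
The *defects* $S(v)-\chi(v)$ always sum to $-1$ modulo 3, so no flow satisfies all constraints. A Boolean function of the flow is *local* if it depends only on the edges at one vertex, which we fix and call its *home*.

**Lemma 1.** *Let $F$ be a CNF formula with at most four literals per clause. Suppose that its variables can be interpreted as local functions so that each clause is implied by the constraint of one vertex of $\hat H$. Then every resolution refutation of $F$ has size $2^{\Omega(h(H))}$.*

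*Proof.* Write $h=h(H)$. If a variable is constant on the flows that satisfy the constraint of its home, we reinterpret it as that constant. Afterwards each clause of $F$ is implied by at most five constraints. Each nonconstant variable takes both values on solutions of the constraint of its home. A clause *touches* $v\in V$ if it contains a nonconstant variable whose home is a copy of $v$. It is *wide* if it touches at least $h/7$ vertices.

We choose a random partial flow. Independently for each $v\in V$, declare a uniformly chosen copy *active* and the other *passive*. At each passive vertex, reserve one edge that joins it to an active vertex. Give independent uniform values to all unreserved edges with a passive endpoint. Then set the reserved edges so that all passive constraints hold. The edges without a value form a copy of $H$ on the active vertices.

Given the active copies, the values at a passive vertex are uniform among the at most $3^{13}$ solutions of its constraint. They are mutually independent for vertices that are pairwise nonadjacent in $H$.

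A wide clause touches at least $h/56$ pairwise nonadjacent vertices. For each of them, select one nonconstant literal of the clause whose home is a copy of it. With probability at least $\eta=3^{-13}/2$, this home is passive and the literal is made true. These events are independent. Suppose that the refutation has fewer than $(1-\eta)^{-h/56}$ clauses. By the union bound, we can fix a partial flow all of whose extensions satisfy every wide clause of the refutation.

For $v\in V$, call an extension *$v$-critical* if it violates only the constraint of the active copy of $v$. Such an extension exists for every $v$: take a spanning tree of $H$ rooted at $v$ and satisfy the constraints from the leaves upward. For a clause $K$, let $U(K)$ be the set of $v$ for which some $v$-critical flow falsifies $K$.

Clauses of $F$ have $|U(K)|\le5\le|V|/3$, and the empty clause has $U(K)=V$. If $K$ is inferred from $K_1$ and $K_2$, then $U(K)\subseteq U(K_1)\cup U(K_2)$. Hence the first clause $K$ with $|U(K)|>|V|/3$ satisfies $|U(K)|\le2|V|/3$.

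Consider an edge of $H$ between $u\in U(K)$ and $v\notin U(K)$, and a $u$-critical flow that falsifies $K$. Changing the active copy of this edge by a suitable $\pm1$ modulo 3 moves the defect from $u$ to $v$. The new flow is $v$-critical, so it satisfies $K$. Some literal has changed its value, and therefore $K$ touches $u$ or $v$.

There are at least $h$ such edges, so $K$ is wide. But then every extension satisfies $K$, which contradicts $U(K)\ne\emptyset$. ∎

*Templates.* A *template of length $m$* consists of a set $A$ of nodes and a set of arcs. An arc $e$ has a tail $a$, a head $a'$, a *stride* $g_e\in\{0,\dots,m-1\}$ and an index set $I_e\subseteq\{0,\dots,m-g_e-1\}$. We require $g_e>0$ if $a=a'$, and we allow at most seven arc ends at each node.

The graph $H$ of the template has vertex set $A\times\{0,\dots,m-1\}$. For each arc $e$ as above and each $i\in I_e$, it has an edge $(e,i)$ from $(a,i+g_e)$ to $(a',i)$. Doubling the nodes and replacing each arc by four gives a description of $\hat H$ of the same kind, with at most 14 arc ends at each node.

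*Construction of the network.* In the next three steps, nodes and arcs are those of the doubled template. Let $B=64$ and $k\ge6m+5$, and set all cut-offs to $k$. The network has an input $x_e$ for each arc and an input $r_a$ for each node.

The hidden layer contains three copies of each $r_a$. For each arc it contains two copies of a neuron $t_e$, together with neurons $p_e$ and $q_e$. An arc can be realized in either of two ways.

- *By rounding:* $t_e=x_e$, $\ p_e=\lfloor x_e/B^{g_e}\rfloor$ and $q_e=\lfloor(x_e+B^{g_e}-1)/B^{g_e}\rfloor$. The precondition is $0\le x_e\le B^m-1$.
- *By weight:* $t_e=B^{g_e}x_e$ and $p_e=q_e=x_e$. The precondition is $0\le x_e\le B^{m-g_e}-1$.

We also require $0\le r_a\le B^m-1$. Each node $a$ has two outputs with bit-shift zero,
$$
z_a=2\sum_{\mathrm{tail}(e)=a}t_e+\sum_{\mathrm{head}(e)=a}p_e+3r_a,\qquad
z'_a=2\sum_{\mathrm{tail}(e)=a}t_e+\sum_{\mathrm{head}(e)=a}q_e+3r_a .
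$$
The factors 2 and 3 arise from adding the copies with weight 1. Let
$$T_a=\sum_{i<m}\big(57+\chi(a,i)\big)B^i .$$
The postcondition is the negation of $\bigwedge_a(z_a=T_a\land z'_a=T_a)$.

The instance has size $O(|A|)$. Interval analysis places all hidden values in $[0,B^m)$ and all outputs in $[0,31B^m)\subseteq[0,2^k)$. It therefore shows that no activation clips.

*Safety.* Suppose that $z_a=z_a'=T_a$ for all $a$. Since $p_e\le q_e$ for every arc, we get $p_e=q_e$ for every arc. In both realizations this implies $t_e=B^{g_e}p_e\equiv p_e\pmod3$. Consequently
$$
\sum_a z_a=\sum_e(2t_e+p_e)+3\sum_ar_a\equiv0\pmod 3 .
$$
This contradicts $\sum_aT_a\equiv1\pmod3$.

*Locality of the encoding.* We check the hypothesis of Lemma 1 for any bit-blasted formula of this instance. Given a flow $\xi$, put $X_e=\sum_{i\in I_e}\xi(e,i)B^i$. Set $x_e=B^{g_e}X_e$ if $e$ is realized by rounding, and $x_e=X_e$ otherwise. Let the $i$-th base-$B$ digit of $r_a$ be
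$$
\big\lfloor\big(57+\chi(a,i)-S(a,i)\big)/3\big\rfloor .
$$
This number lies in $[0,19]$, because $0\le S(a,i)\le4\cdot14=56$. The resulting input meets the precondition and gives $p_e=q_e=X_e$ and $t_e=B^{g_e}X_e$.

Interpret each variable of the network and of the precondition as its value on this input. Their gate clauses and the precondition then hold for every flow. These variables are local for the following reasons.

1. Each bit of an input or hidden neuron depends on one edge or on the edges at one vertex. Products by powers of two are wiring.
2. In $x_e+(B^{g_e}-1)$, the operands have no nonzero bit in common. All carries are zero, so each gate depends on at most one bit of $x_e$. The same holds when a zero bias is added.
3. In $z_a$ and $z'_a$, the $i$-th digit of every summand depends only on the edges at $(a,i)$. These digits are nonnegative and sum to at most $58<B$. Hence no partial sum, in any order, produces a carry between digits. Every gate in the six columns of digit $i$ is thus local with home $(a,i)$, and gates beyond digit $m-1$ are constant.
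4. A comparison in the precondition or in an unremoved activation tests $0\le u$ or $u\le2^N-1$ for a word $u\in[0,2^N-1]$. It also holds on the lowest $j$ bits for every $j$. All links and flags are therefore constant, and any other gate of a comparison or multiplexer depends on at most one bit of $u$.

Interpret each gate of the postcondition as the constant value it takes when $z_a=z_a'=T_a$ for all $a$. This satisfies the negated postcondition. A clause of such a gate contains at most one other kind of variable, namely a single bit of some $z_a$ or $z'_a$. If this bit belongs to digit $i<m$, the constraint of $(a,i)$ forces that digit to be $57+\chi(a,i)$, and so implies the clause. Higher bits are zero, as in $T_a$. Lemma 1 now gives the following.

**Lemma 2.** *If the graph $H$ of a template is connected and has at least 15 vertices, then the instance constructed above is safe and requires refutations of size $2^{\Omega(h(H))}$.* ∎

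*Templates with large cuts.* We use the existence of a constant $c_0\in(0,1]$ and, for every even $\nu\ge4$, a 3-regular graph on $\nu$ vertices in which every set of $s\le\nu/2$ vertices has at least $c_0s$ outgoing edges (Bollobás 1988). Call a subset of $\{0,\dots,m-1\}$ *balanced* if its density lies in $[1/4,3/4]$.

**Lemma 3.** *Let $G_1,\dots,G_D$ be graphs of maximum degree two on $\{0,\dots,m-1\}$ whose union is connected. Suppose that each is the graph of a template with one node and at most two arcs. Suppose also that every balanced set cuts at least $\gamma m$ edges of $G_j$ on average over $j$, where $\gamma\le1$. Then for every even multiple $\nu\ge4$ of $D$ there is a template with $\nu$ nodes whose graph $H$ is connected and has $h(H)\ge c_0\gamma\nu m/12$. Its nonzero strides are those of the $G_j$.*

*Proof.* Turn the edges of the 3-regular graph into arcs of stride zero with full index sets. For each $j$, attach the arcs of $G_j$ as loops to $\nu/D$ nodes, using each node once. Every node has at most seven arc ends, and $H$ is connected.

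Let $U$ have density in $[1/3,2/3]$. Let $Y$ be the set of indices $i$ such that $U$ contains at least half of $A\times\{i\}$. Let $E$ be the size of the symmetric difference of $U$ and $A\times Y$. Expansion within each $A\times\{i\}$ shows that $U$ cuts at least $c_0E$ edges. This suffices if $E\ge\gamma\nu m/12$.

Otherwise $Y$ is balanced, so $A\times Y$ cuts at least $\gamma\nu m$ edges in the copies of the $G_j$. These copies have degree at most two. Hence $U$ cuts at least $\gamma\nu m-2E\ge\frac56\gamma\nu m$ of their edges. ∎

**Lemma 4.** *Let $m$ be an odd prime and let $D\ge2$ be even. There are $g_1,\dots,g_D\in\{1,\dots,m-1\}$ such that the cycles $G_j$ with edges $\{i,\,i+g_j\bmod m\}$ satisfy the assumptions of Lemma 3 with $\gamma=\Omega(m^{-2/D})$.*

*Proof.* Each $G_j$ is connected and is given by two arcs, of strides $g_j$ and $m-g_j$, with full index sets. Let $\|\cdot\|$ denote distance to the nearest integer, and put $\delta=m^{-2/D}/12$. Choose the $g_j$ independently and uniformly.

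For a fixed nonzero residue $\theta$, the event $\|\theta g_j/m\|<\delta$ has probability at most $2\delta m/(m-1)\le3\delta$. The probability that it occurs for at least $D/2$ indices is at most $2^D(3\delta)^{D/2}=1/m$. We can therefore fix the $g_j$ so that, for every nonzero $\theta$, at least half of them satisfy $\|\theta g_j/m\|\ge\delta$.

Let $L=\lceil1/\delta\rceil$ and $\mathrm e(\alpha)=\exp(2\pi\sqrt{-1}\,\alpha)$. If $\|\alpha\|\ge\delta$, then $|\sum_{t=1}^L\mathrm e(t\alpha)|\le1/(2\delta)\le L/2$. The average of $|\mathrm e(t\alpha)-1|^2$ over $1\le t\le L$ is then at least 1. For the indicator $f$ of a balanced subset of $\mathbb Z_m$, Parseval's identity gives
$$
\mathbb E_{j,t,i}\,|f(i+tg_j)-f(i)|^2=\sum_{\theta\ne0}|\hat f(\theta)|^2\ \mathbb E_{j,t}\,|\mathrm e(t\theta g_j/m)-1|^2\ \ge\ \frac{\operatorname{Var}f}{2}\ \ge\ \frac3{32}.
$$
As $f$ is Boolean, the square on the left can be dropped. By the triangle inequality, the left side is at most $L\cdot\mathbb E_{j,i}|f(i+g_j)-f(i)|$. Thus we may take $\gamma=3/(32L)$. ∎

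*Choice of parameters.* Let $m$ be the largest prime with $6m+5\le k$. Then $m\ge3$, and $m=\Theta(k)$ by Bertrand's postulate. Take an even $\nu=D=\Theta(n)$ such that $\nu\ge16$ and the instance has size at most $n$. This is possible when $C$ is large enough. Lemmas 3 and 4 give a template with
$$h(H)=\Omega(\nu m^{1-2/\nu})=\Omega(nk^{1-C/n}).$$
Realize all arcs by rounding and apply Lemma 2. If $n\ge\log_2k$, then $k^{-C/n}\ge2^{-C}$, and the bound matches the general upper bound $2^{O(nk)}$. This proves Theorem 1. ∎

*The two variants.* Realizing all arcs by weight gives the variant without bit-shifts.

For robustness, start from the network of Theorem 1 and put $s=6m+5$. For each output $z$ with target $T$, append the neurons
$$\lfloor(z+2^s-T)/2^s\rfloor\quad\text{and}\quad\lfloor(z+2^s-T-1)/2^s\rfloor .$$
They indicate $z\ge T$ and $z>T$, respectively. Let $y_1$ be the conjunction of all indicators of the first kind, and let $y_0$ be the disjunction of those of the second kind. These are computed by binary trees of neurons $\lfloor(u+u')/2\rfloor$ and $\lfloor(u+u'+1)/2\rfloor$, with unpaired values copied to the next layer. The size remains $O(\nu)$, all weights remain in $\{0,1\}$, and no activation clips.

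The classifier returns class 1 if $y_1>y_0$, which happens exactly when all former outputs equal their targets. Safety thus says that the classifier is robust at the zero input with radius $B^m-1$. Each new gate reads at most one bit of a former output. We interpret all new gates as constants, as we did for the postcondition, and Lemma 1 applies unchanged.

## Proof of Theorem 2

*Positions.* For part (a), note that bounded weights give $O(n)$ adders, negations, comparisons, multiplexers and bit-wise operations, and hence $O(n)$ flags. Let $\beta_t$ be the smallest bit-shift in layer $t$, and put $\sigma_t=\beta_1+\dots+\beta_t$ and $\sigma_0=0$. We assign positions to variables as follows.

- Column $j$ of a product or sum in layer $t$ has position $j+\sigma_{t-1}$.
- Column $j$ of an activation or neuron output in layer $t$ has position $j+\sigma_t$.
- Inputs and the precondition use offset $\sigma_0$. The postcondition uses the offset of the network's outputs.

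Let $s_1,\dots,s_d$ be the nonzero relative shifts. Apart from flags, a gate at position $p$ reads only variables at positions $p-r$ or $p+s_i-r$ with $0\le r\le6$. Indeed, a carry moves by one column, and a shifted copy in a product moves by at most six. Bit $j$ of a rounded value is bit $j+k_i$ of the sum, and
$$j+k_i+\sigma_{t-1}=(j+\sigma_t)+(k_i-\beta_t).$$
The Boolean connectives of the specification involve only flags and need no position.

*Ordering of the variables.* Choose a prime $P\in(k,2k]$ and put $\rho=P^{d/(d+1)}$. The lattice
$$\mathbb Z\cdot(1,s_1,\dots,s_d)+P\,\mathbb Z^{d+1}$$
has determinant $P^d$. By Minkowski's convex body theorem, it contains a nonzero vector in $[-\rho,\rho]^{d+1}$. Since $\rho<P$, this vector is congruent modulo $P$ to $\theta(1,s_1,\dots,s_d)$ for some $\theta\in\{1,\dots,P-1\}$. Such a $\theta$ can be found by trying all values.

Define the *key* of position $p$ as the distance from $\theta p$ to the nearest multiple of $P$. The keys of the non-flag variables in any clause lie in an interval of length $14\rho$. Each key corresponds to at most two residues of $p$, and each block has $O(k)$ consecutive columns. Hence only $O(n)$ variables share a key.

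*Elimination.* We apply Davis–Putnam elimination (see Rish and Dechter 2000), which replaces the clauses containing a variable by all their non-tautological resolvents on that variable. This preserves satisfiability. We eliminate the non-flag variables in order of increasing key, and the flags last.

The non-flag keys of each clause continue to lie in an interval of length $14\rho$. To see this, consider the elimination of a variable with the smallest remaining key $\kappa$. All clauses containing it have their non-flag keys in $[\kappa,\kappa+14\rho]$, and so do their resolvents.

Each step therefore involves $O(n\rho)$ variables and creates at most $3^{O(n\rho)}$ distinct clauses. There are $O(nk)$ steps, and the empty clause appears exactly when the instance is safe. This proves both bounds in (a).

*Lower bound.* For part (b), let $D=d+1$. Let $\ell\ge2$ be the largest integer with $6\ell^D+5\le k$, and put $m=\ell^D$. Base-$\ell$ notation identifies $\{0,\dots,m-1\}$ with the $D$-dimensional grid of side $\ell$. Let $G_j$ consist of the grid edges in direction $j$. It is given by one arc of stride $\ell^{j-1}$, whose index set consists of the points with $j$-th coordinate below $\ell-1$.

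Join each ordered pair of points by the shortest path that corrects the coordinates in order. An edge lies on at most $\ell^{D+1}=m\ell$ of these paths. At least $3m^2/16$ paths start inside a given balanced set and end outside it. The set therefore cuts at least $3m/(16\ell)$ grid edges, and Lemma 3 applies with $\gamma=3/(16D\ell)$. For a suitable multiple $\nu=\Theta(n)$ of $2D$, we obtain
$$h(H)=\Omega(n\ell^d)=\Omega(nk^{d/(d+1)}),$$
with constants depending on $d$.

Realize the arcs of stride 1 by weight and all other arcs by rounding. The weights lie in $\{0,1,64\}$, and the nonzero relative shifts are $6\ell,\dots,6\ell^d$. Lemma 2 completes the proof. ∎

## Proof of Theorem 3

We use two known results. Under ETH, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $2^{o(M)}$ (Impagliazzo, Paturi, and Zane 2001). Moreover, every permutation of the $d$-dimensional grid of side $\ell$ is a product of $R=2d\ell$ rounds of disjoint swaps along grid edges, and the rounds can be found in polynomial time. The latter follows from the constructive bounds on the routing number, $\mathrm{rt}(P_\ell)\le\ell$ for paths and $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$ for Cartesian products (Alon, Chung, and Graham 1994).

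*Formulas as permutations.* Take a formula with $M$ clauses of exactly three literals each, allowing repetitions. Let $\ell=\lceil(3M)^{1/d}\rceil$ and $\Lambda=\ell^d$. Assign the literal occurrences to distinct cells of the grid $\{0,\dots,\Lambda-1\}$. Let $\pi$ permute the occurrences of each variable cyclically, and let $\tau$ rotate the occurrences in each clause. Both fix the unused cells. Let $s$ be the indicator of the negated occurrences.

The formula is satisfiable exactly when some $u\in\{0,1\}^\Lambda$ satisfies, on all used cells,
$$
u=u\circ\pi\qquad\text{and}\qquad\bigvee_{j=0}^2\big((u\circ\tau^j)\oplus(s\circ\tau^j)\big)=1. \tag{1}
$$

*Reduction.* Let $k=(R+1)\Lambda+1$, and restrict all inputs to $[0,2^{k-1}-1]$. The network has one layer. For each input $x$, it outputs $x$, $2x$ and the right shifts $x\gg\ell^j$ for $1\le j\le d$. Its shift count is $d$.

The specification can equate a further input with any shifted word, so shifts can be composed. A shift by one is available as well, because $x'=x\gg1$ is equivalent to $2x'=x\mathbin{\&}(2^k-2)$. Equality of two words on a prescribed set of positions is expressed with one constant mask.

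For each of the four permutations $\mathrm{id},\pi,\tau,\tau^2$, fix $R$ rounds that rearrange $u$ into its composition with that permutation. Introduce an input $x$ whose bit $t\Lambda+c$ is to hold the content of cell $c$ after $t$ rounds, and let $x^+=x\gg\Lambda$. For $0\le t<R$, we impose the following conditions at position $t\Lambda+c$.

- If round $t+1$ leaves $c$ in place, then $x^+$ and $x$ agree.
- If it swaps $c$ with $c+\ell^j$, where $0\le j<d$, then $x^+$ agrees with $x\gg\ell^j$, and $x^+\gg\ell^j$ agrees with $x$.

These conditions amount to $2d+1$ masked equalities per permutation. We also require that the four words agree on their lowest $\Lambda$ bits. Finally, we impose (1) on their blocks for $t=R$, using masks and constants for $s\circ\tau^j$. The postcondition is the negation of the conjunction of all these requirements.

*Correctness of the reduction.* The common lowest block is an arbitrary vector $u$. The masked equalities hold exactly when each word records its sequence of swaps, in which case the last blocks are $u$, $u\circ\pi$, $u\circ\tau$ and $u\circ\tau^2$. By (1), the instance is unsafe exactly when the formula is satisfiable.

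The instance is computed in polynomial time, its size $n$ depends only on $d$, and $k^{d/(d+1)}=O(\ell^d)=O(M)$. An algorithm with running time $2^{o(k^{d/(d+1)})}$ would therefore contradict ETH. ∎
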